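# Median Reports: A Short Proof that Pruning Lowers the Cost of Data Annotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An annotation platform can save labor by cancelling assignments that are likely to produce wrong votes. Liao et al. (2025) give a condition under which such pruning meets every sufficiently small error tolerance more cheaply than repetition alone. We give a short, self-contained proof of their theorem. Viewing a majority vote as the median of uniform random variables yields a purely exponential lower bound on its error, after which the cost comparison is one chain of three inequalities. The argument needs neither Stirling's formula nor the asymptotics of either optimal cost, and it gives an explicit tolerance below which pruning is cheaper.

## 1. Introduction

The labels used to train machine learning models often come from a majority vote among several workers. Additional votes make a label more reliable, but each one must be paid for. A platform that can predict which assignments will go wrong may therefore prefer to plan more assignments and cancel the risky ones.

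Liao et al. (2025) compare these two designs. Their main theoretical result (Theorem 2, in their Section 3.3) states that pruning is strictly cheaper at all small error tolerances whenever it raises the information rate per paid vote. Their proof bounds the unpruned error from above by Chernoff's inequality, and from below by Stirling's inequalities. The lower bound carries a factor $1/\sqrt n$, where $n$ is the number of votes, and the upper bound is needed to show that this factor does not affect the optimal cost to first order. A second asymptotic theorem treats the cost with pruning, and the two are then compared.

In this work, we avoid the polynomial factor, and with it both asymptotic theorems. The idea is to integrate over the worker error rate instead of summing over the number of wrong votes. The integrand is the density of a sample median. All factorials sit in its normalizing constant, which is at least one because a density on $[0,1]$ cannot stay below one.

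This paper makes three contributions:

1. We prove the cost-improvement theorem at full strength, without invoking any external tail bound or limit theorem.
2. We obtain a formula for the tolerance $\epsilon_0$, whose existence the original theorem asserts.
3. We use the same two lemmas to show that a pruning threshold satisfying the reverse strict inequality eventually raises the cost.

**Notation.** A bar denotes the complement of a probability, so $\bar p=1-p$. Logarithms are natural, $\mathbb N$ contains zero, and $0^0=1$. Arguments of functions are dropped when they are fixed.

## 2. Related literature

The closest work is Liao et al. (2025), to whom the model, the theorem, and the post-pruning upper bound in Lemma 2 are due. We reprove that bound by the classical Bhattacharyya argument for repetition codes (see Gallager 1968, Chapter 5). Our simplification lies in the lower bound and in the passage from errors to costs.

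The error exponents themselves are known. Gao et al. (2016) determine the exponent of majority voting among heterogeneous workers by exponential tilting and a central limit theorem. Karge (2026) determines the exponent when workers may abstain, using Cramér's theorem, and compares it with compulsory voting per potential voter. His formula agrees with the pruning rate below. Hence both our theorem, apart from its explicit tolerance, and our converse can be derived from his result. In contrast, we use no large-deviation theorem.

Finite-sample lower bounds for majority voting commonly go through a central binomial coefficient (Telgarsky 2009, Brass et al. 2013). The shortest version we know is the method-of-types estimate $\binom{n}{\lceil n/2\rceil}\ge 2^n/(n+1)$ (see Cover and Thomas 2006, Chapter 11). It could replace Stirling's inequalities in the original proof. However, it leaves a constraint involving both $n$ and $\log(n+1)$, so a further step is needed to dispose of the logarithm. Our bound gives a constraint that is linear in $n$.

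Finally, our tools are classical. The identity between a binomial tail and the distribution function of a uniform order statistic is textbook material (David and Nagaraja 2003, Chapter 2), and it is familiar from work on Condorcet's jury theorem (Boland 1989). Bounding an integral by its part near the maximum of the integrand is the easy half of Laplace's method. Our contribution is to use these tools to reduce the cost comparison to a linear inequality.

## 3. Why does pruning save annotations?

This section recalls the two allocation problems and then states the results that compare them. Complete proofs appear in the Electronic Companion at the end of this paper.

### 3.1. Models of repeat allocation and pruning

We use the model of Liao et al. (2025). A binary task is assigned to $n$ workers, and each assignment is called a repeat. Each response is wrong, independently, with probability $\phi\in(0,1/2)$. For $z\in\mathbb N$ and $p\in[0,1]$, let

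$$P_{\rm err}(z,p):=\Pr\big(\mathrm{Binomial}(z,p)\ge z/2\big).$$

Thus a tied or empty vote counts as an error. Given a tolerance $\epsilon\in(0,1)$, the Repeat Allocation problem is

$$\mathbf{RA}:\qquad n^\dagger(\epsilon,\phi):=\min\{\,n:\ n\text{ odd},\ P_{\rm err}(n,\phi)\le\epsilon\,\}.$$

A classifier with threshold $\theta$ prunes a would-be wrong response with probability $q_T(\theta)$ and a would-be correct response with probability $q_F(\theta)$. The prune rate and the error rate among retained votes are

$$r(\theta,\phi):=\phi q_T+\bar\phi q_F,\qquad \pi(\theta,\phi):=\frac{\phi\bar q_T}{\phi\bar q_T+\bar\phi\bar q_F}.$$

As in the original model, only thresholds with $r<1$ are considered. We keep two of its three standing conditions on the classifier. The third, monotonicity in $\theta$, plays no role here.

**Assumption 1.** *The pairs (response, pruning decision) are i.i.d. across repeats, and $q_T(\theta)\ge q_F(\theta)$.*

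The number of retained votes is $Z_n\sim\mathrm{Binomial}(n,\bar r)$, so the error after pruning is

$$P^{\rm cls}_{\rm err}(n,\theta,\phi):=\mathbb E\big[P_{\rm err}(Z_n,\pi)\big].$$

Only retained votes are paid for. The Repeat-Prune Allocation problem is therefore

$$\mathbf{RPA}:\qquad \min_{n,\theta}\ \{\,n\,\bar r(\theta,\phi):\ n\text{ odd},\ P^{\rm cls}_{\rm err}(n,\theta,\phi)\le\epsilon\,\}.$$

The information rates of the two designs are

$$I_{\rm err}(p):=D_{KL}(1/2\,\|\,p)=-\log\big(2\sqrt{p\bar p}\big),\qquad I^{\rm cls}_{\rm err}(\theta,\phi):=-\log\big(r+2\bar r\sqrt{\pi\bar\pi}\big).$$

The second rate is always finite, because $r=0$ forces $\pi=\phi$.

### 3.2. Theoretical analysis of the cost comparison

We first limit how quickly repetition alone can reduce the error.

**Lemma 1.** *If $0<\psi<p\le1/2$, then for every odd $n$,*

$$P_{\rm err}(n,p)\ge(p-\psi)\,e^{-nI_{\rm err}(\psi)}.$$

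Intuitively, we credit the workers with the information rate of a slightly better pool, whose error rate is $\psi$. In exchange, the factor in front of the exponential does not depend on $n$. The exchange is affordable because the hypothesis of the theorem is a strict inequality.

We next record the known upper bounds.

**Lemma 2.** *If $0\le p\le 1/2$, then $P_{\rm err}(z,p)\le(2\sqrt{p\bar p})^z$ for every $z\in\mathbb N$. Consequently, under Assumption 1,*

$$P^{\rm cls}_{\rm err}(n,\theta,\phi)\le e^{-nI^{\rm cls}_{\rm err}(\theta,\phi)}.$$

The first inequality also shows that **RA** is feasible. The two lemmas bound the cost of **RA** from below and the cost of **RPA** from above by affine functions of $\log(1/\epsilon)$. Comparing these functions gives the main result.

**Theorem 1** (Liao et al. 2025, with an explicit tolerance). *Fix $\phi\in(0,1/2)$ and let Assumption 1 hold. Suppose that some $\theta$ satisfies*

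$$\bar r(\theta,\phi)\,I_{\rm err}(\phi)<I^{\rm cls}_{\rm err}(\theta,\phi).\tag{1}$$

*Then there is an $\epsilon_0\in(0,1)$ such that, for every $\epsilon\in(0,\epsilon_0)$, the optimal expected cost of* **RPA** *is strictly less than $n^\dagger(\epsilon,\phi)$. Specifically, one may take*

$$\epsilon_0=\big(4\psi\bar\psi\,(\phi-\psi)\big)^{1/(1-\eta)},\qquad \eta:=\frac{\bar r\,I_{\rm err}(\psi)}{I^{\rm cls}_{\rm err}},\tag{2}$$

*for any $\psi\in(0,\phi)$ close enough to $\phi$ that $\eta<1$.*

The proof exhibits a cheaper feasible design: use threshold $\theta$, and round $\log(1/\epsilon)/I^{\rm cls}_{\rm err}$ up to an odd number of repeats. The conclusion therefore holds for every minimizer of **RPA**, and for the infimum if no minimizer exists.

**Example 1.** Let $\phi=0.2$, $q_T=0.9$, and $q_F=0.1$. Then $r=0.26$, $\pi=1/37$, and $I^{\rm cls}_{\rm err}=\log2$. Choosing $\psi=0.15$ gives $\eta\approx0.359$ and $\epsilon_0>0.003$. At $\epsilon=0.001$, the design above allocates 11 repeats and pays for 8.14 on average. By Lemma 1, repetition alone requires at least 13.

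Finally, condition (1) is necessary for a given threshold to help at small tolerances, except possibly in the case of equality. This fact is not used in the proof of Theorem 1.

**Proposition 1.** *Fix $\phi\in(0,1/2)$, let Assumption 1 hold, and suppose that $\theta$ satisfies $\bar r I_{\rm err}(\phi)>I^{\rm cls}_{\rm err}$. For all sufficiently small $\epsilon$, every $N$ such that $(N,\theta)$ is feasible for* **RPA** *satisfies $N\bar r>n^\dagger(\epsilon,\phi)$.*

## 4. Conclusion and discussion

This paper shows that the cost advantage of pruning can be established without determining how either optimal cost grows. The strict inequality in (1) leaves room for a small loss in the exponent, and the median representation turns that room into a constant prefactor.

The tolerance (2) is sufficient, and we do not claim that it is the largest possible. Our bounds also do not decide the case of equality in (1), where lower-order terms and the rounding of the repeat count matter.

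---

# Electronic Companion

## EC.1. Proofs

Section EC.1.1 contains the entire proof of Theorem 1. Section EC.1.2 proves the converse.

### EC.1.1. Proofs for the Cost-Improvement Theorem

*Proof of Lemma 1.* Write $n=2m+1$. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$, and let vote $j$ be wrong when $U_j\le p$. The majority is wrong exactly when the median of the $U_j$ is at most $p$.

A draw at $t$ is the median when $m$ of the others fall below $t$ and $m$ fall above it. The median therefore has density $c\,(4t\bar t\,)^m$, for some $c$ that does not depend on $t$. This density integrates to one and $4t\bar t\le1$, so $c\ge1$. Since $4t\bar t$ increases on $[0,1/2]$,

$$P_{\rm err}(n,p)\ \ge\ \int_\psi^p(4t\bar t\,)^m\,dt\ \ge\ (p-\psi)(4\psi\bar\psi)^m\ \ge\ (p-\psi)\,e^{-nI_{\rm err}(\psi)}.\qquad\square$$

*Proof of Lemma 2.* There are $2^z$ patterns of $z$ votes. Since $p\le\bar p$, a pattern with $k\ge z/2$ wrong votes has probability $p^k\bar p^{\,z-k}\le(p\bar p)^{z/2}$. This proves the first claim.

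Assumption 1 and $\phi<1/2$ give $\phi\bar q_T\le\bar\phi\bar q_F$, that is, $\pi\le1/2$. By the first claim and the binomial theorem,

$$P^{\rm cls}_{\rm err}(n,\theta,\phi)\le\mathbb E\Big[\big(2\sqrt{\pi\bar\pi}\big)^{Z_n}\Big]=\big(r+2\bar r\sqrt{\pi\bar\pi}\big)^n=e^{-nI^{\rm cls}_{\rm err}}.\qquad\square$$

*Proof of Theorem 1.* By (1) and the continuity of $I_{\rm err}$, some $\psi\in(0,\phi)$ has $0<\eta<1$. For any such $\psi$, (2) defines an $\epsilon_0\in(0,1)$.

Let $\epsilon<\epsilon_0$ and $L:=\log(1/\epsilon)$, and let $N$ be the least odd integer with $N\ge L/I^{\rm cls}_{\rm err}$. Lemma 2 shows that $(N,\theta)$ is feasible for **RPA**. Moreover,

$$N\bar r\,I_{\rm err}(\psi)\ <\ \eta L+2I_{\rm err}(\psi)\ <\ L+\log(\phi-\psi)\ \le\ n^\dagger I_{\rm err}(\psi).\tag{EC.1}$$

Above, the first inequality uses $N<L/I^{\rm cls}_{\rm err}+2$ and $\bar r\le1$. The second is $\epsilon<\epsilon_0$ after taking logarithms, because $2I_{\rm err}(\psi)=-\log(4\psi\bar\psi)$. The third is Lemma 1 combined with $P_{\rm err}(n^\dagger,\phi)\le\epsilon$. Dividing by $I_{\rm err}(\psi)>0$ gives $N\bar r<n^\dagger$. $\square$

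### EC.1.2. Proof for the Converse

*Proof of Proposition 1.* We first find constants $a>0$ and $\gamma\in(0,\bar rI_{\rm err}(\phi))$ such that

$$P^{\rm cls}_{\rm err}(N,\theta,\phi)\ge a\,e^{-\gamma N}\quad\text{for all }N.\tag{EC.2}$$

**If $\pi=0$:** An error occurs exactly when every repeat is pruned. This has probability $r^N$, so we take $a=1$ and $\gamma=-\log r=I^{\rm cls}_{\rm err}$.

**If $\pi>0$:** Recall that $\pi\le1/2$. By continuity, we may choose $\psi\in(0,\pi)$ such that

$$0<\gamma:=-\log\big(r+\bar re^{-I_{\rm err}(\psi)}\big)<\bar rI_{\rm err}(\phi).$$

A wrong majority among $2m+1$ votes requires at least $m$ wrong votes among the first $2m$, so $P_{\rm err}(2m,\pi)\ge P_{\rm err}(2m+1,\pi)$. With $a:=(\pi-\psi)e^{-I_{\rm err}(\psi)}$, Lemma 1 therefore gives $P_{\rm err}(z,\pi)\ge a\,e^{-zI_{\rm err}(\psi)}$ for every $z\in\mathbb N$. Averaging over $z=Z_N$ yields (EC.2).

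Now let $L:=\log(1/\epsilon)$. Every feasible pair $(N,\theta)$ satisfies

$$N\bar r\ge\frac{\bar r}{\gamma}\,(L+\log a),\qquad\text{whereas}\qquad n^\dagger<\frac{L}{I_{\rm err}(\phi)}+2.$$

Above, the first bound follows from (EC.2), and the second from Lemma 2 by rounding up to an odd integer. Because $\bar r/\gamma>1/I_{\rm err}(\phi)$, we have $N\bar r>n^\dagger$ once $L$ is large enough. $\square$
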